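# A Short Proof of Stabilization for a Search Method of Stochastic Non-Stationary Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**—We give a short proof of the theorem of Akinfiev, Granichin, and Tarasova on tracking a minimum point with two randomized measurements per iteration. Under a strong convexity condition, a Hölder-type condition on the gradient, and moment bounds of order $p\in(1,2]$ on the drift and disturbances, a small constant step keeps the $p$th moment of the error bounded. The observation noise need not be centered, but must be independent of the trial perturbation. The proof writes one iteration as the average of two stochastic gradient steps, up to a bounded remainder. Our assumptions are weaker than the original ones, and our explicit bound holds at every instant. The original numerical bound, with a misprint corrected, follows when the Hölder constant is at least $1/4$ and the perturbation size is at most $1$. Without these restrictions that bound can fail.

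*Keywords*: tracking, simultaneous perturbation, stochastic approximation, gradient-free methods, heavy tails, unknown-but-bounded noise

## 1. INTRODUCTION

In adaptive control and online learning, the function to be minimized often changes with time and is accessible only through noisy values. The aim is then to stay near a moving minimum point while making few measurements.

A standard tool for studying such procedures is the Lyapunov function scheme of B.T. Polyak [1]. Search algorithms that probe the function along one random direction go back to [2–4]. The observation that a centered, independent direction cancels almost arbitrary noise is due to O.N. Granichin [2]. Mean-square tracking bounds for constant steps were obtained in [5, 6]. For a fixed target and noise of infinite variance, see [7–10]; the Lyapunov function used below was applied to search algorithms in [8].

These two directions meet in [11], the opening research article of the August 2025 special issue of *Automation and Remote Control*. Its Theorem 1 asserts that the estimates are stabilized, with an asymptotic error bound of the form $(L/K)^{1/(\rho+1)}$. The proof there, the only one we know, expands the Lyapunov function in the step and the drift together. It then transfers both gradients to an earlier instant, absorbs the cross terms using an auxiliary parameter, and splits the step a second time into eight terms.

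In this paper each of the two measurements is compared with the minimum point of its own function. The iteration becomes the average of two ordinary stochastic gradient steps plus a bounded remainder. The averaging, the remainder, and the drift are then handled by one triangle inequality in $L^p$. No transfer of gradients, auxiliary parameter, or second splitting is needed. Treating drift by the triangle inequality is a known device for gradient methods; see [12] for $L^2$ and [13] for the deterministic case. What we add is the splitting that makes it apply here.

The stabilization theorem is proved for all $\rho\in(0,1]$, under weaker conditions than in [11] and with new values of $K$ and $L$. The values printed in [11] are not valid in general. We derive them under two restrictions on the parameters (Section 4) and show that neither restriction can be dropped (Section 5).

## 2. STATEMENT OF THE PROBLEM

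At the instants $n=1,2,\ldots$ we choose points $x_n\in\mathbb R^d$ and observe
$$y_n=F_n(x_n,w_n)+v_n .$$
Let $\mathcal F_n$ be the $\sigma$-algebra of the history through instant $n$. The disturbance $w_n$ has law $P_w$ and is independent of $\mathcal F_{n-1}$. The function $F_n$ is differentiable in $x$; if random, it is $\mathcal F_{n-1}$-measurable. We wish to track the minimum point $\theta_n$ of
$$f_n(x)=\mathbb E_{\mathcal F_{n-1}}F_n(x,w_n)=\int F_n(x,w)\,P_w(dw).$$

Fix $\rho\in(0,1]$ and put
$$p=\rho+1,\qquad V_n(x)=\|x-\theta_n\|_p^p,\qquad \|X\|_{L^p}=(\mathbb E\|X\|_p^p)^{1/p}.$$

**Definition 1.** Estimates $\hat\theta_n$ are *stabilized* if $\sup_n\mathbb EV_n(\hat\theta_n)<\infty$.

The conditions of [11] are as follows, for all $n>0$ and all $x,y,w$.

(A) $\langle\nabla V_n(x),\nabla f_n(x)\rangle\ge\mu V_n(x)$, where $\mu>0$.

(B) $\|\nabla F_n(x,w)-\nabla F_n(y,w)\|_1\le M\sum_i|x^{(i)}-y^{(i)}|^\rho$.

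(C) Near each point, $\|\nabla F_n(\cdot,w)\|_2$ has a $P_w$-integrable majorant.

(D.a) $\|\theta_n-\theta_{n-1}\|_{L^p}\le A$.

(D.b) $\mathbb E_{\mathcal F_{n-1}}\|\nabla F_n(x,w_n)-\nabla F_{n-1}(x,w_n)\|_1\le B\|x-\theta_{n-1}\|_1^\rho$.

(D.c) $\mathbb E_{\mathcal F_{n-1}}\|\nabla F_n(\theta_n,w_n)\|_p^p\le C$.

(D.d) $\mathbb E_{\mathcal F_{2n-2}}|F_{2n}(x,w_{2n})-F_{2n-1}(x,w_{2n-1})|^p\le DV_{2n-2}(x)+E$.

(E) $\|v_{2n}-v_{2n-1}\|_{L^p}\le\sigma_v$.

In [11], each of (D.a) and (E) has a deterministic and a conditional version, and both imply the version above. By continuity and Fatou's lemma, $x$ in (D.b) and (D.d) may be any random point measurable with respect to the conditioning $\sigma$-algebra.

Our proof does not use (D.b), and it needs only the following consequence of (B). Let $\omega(t)=\max\{|t|,|t|^\rho\}$, applied to vectors coordinatewise.

(B′) $\|\nabla F_n(x,w)-\nabla F_n(y,w)\|_1\le M\|\omega(x-y)\|_1$.

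Conditions (B′) and (D.c) supply the majorant in (C), so $\nabla f_n(x)=\mathbb E_{\mathcal F_{n-1}}\nabla F_n(x,w_n)$.

## 3. THE RANDOMIZED SEARCH ALGORITHM

Let the coordinates of $\Delta_n\in\mathbb R^d$ be independent and equal to $\pm d^{-1/2}$ with equal probabilities. Given $\hat\theta_0$ and $\alpha,\beta>0$, set
$$
\begin{cases}
\hat\theta_{2n-1}=\hat\theta_{2n-2},\\
x_{2n}=\hat\theta_{2n-2}+\beta\Delta_n,\quad x_{2n-1}=\hat\theta_{2n-2}-\beta\Delta_n,\\
\hat\theta_{2n}=\hat\theta_{2n-2}-\dfrac{\alpha}{2\beta}\Delta_n(y_{2n}-y_{2n-1}).
\end{cases}\tag{1}
$$
We state the independence condition in the joint form in which the proof in [11] uses it.

(F) The vector $\Delta_n$ is independent of the collection consisting of $\mathcal F_{2n-2}$ and $(F_k,w_k,v_k)$, $k=2n-1,2n$.

## 4. STABILIZATION OF ESTIMATES

With $s=d^{1/p-1/2}/(2\beta)$, denote
$$a=M+sD^{1/p},\qquad b=Md^{1/p}\omega(\beta/\sqrt d),\qquad c=C^{1/p}+(1-\rho)Md^{1/p}+s(E^{1/p}+\sigma_v).$$

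**Theorem 1.** *Assume* (A), (B′), (D.a), (D.c), (D.d), (E), *and* (F). *Let $\alpha\mu\le d$ and*
$$K=\alpha\mu/d-2(\alpha a)^p>0;$$
*for any $\beta>0$, both hold for all sufficiently small $\alpha$. Put*
$$R=\alpha c\,(2/K)^{1/p},\qquad S=R+p(3A+\alpha b)/K,\qquad L=KS^p .$$
*If $\|\hat\theta_0-\theta_0\|_{L^p}<\infty$, then the estimates* (1) *satisfy, for all $n\ge0$,*
$$\|\hat\theta_n-\theta_n\|_{L^p}\le S+(1-K/p)^{\lfloor n/2\rfloor}\|\hat\theta_0-\theta_0\|_{L^p}.\tag{2}$$
*In particular, they are stabilized, and*
$$\limsup_{n\to\infty}\mathbb E\|\hat\theta_n-\theta_n\|_{\rho+1}\le\left(\frac LK\right)^{\frac1{\rho+1}}.$$

The three terms in $S$ correspond to noise, drift, and finite differencing. For fixed $\beta$ and $\alpha\to0$, their orders are $\alpha^{\rho/(\rho+1)}$, $A/\alpha$, and $b$.

We now compare this with the constants of [11]. As the next statement shows, only $\rho=1$ needs to be considered. In that case they are
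$$K_0=\alpha\mu/d-\varepsilon-16M^2\alpha^2(1+D/\beta^2),\qquad\varepsilon>0,$$
$$L_0=1+2(A+\alpha M)^2+2A^2+4\alpha^2\left(2M^2(\beta^2+6)+\frac{2C+E+\sigma_v^2}{\beta^2}\right).$$
Here $K_0$ is the contraction coefficient in the final recursion of [11]. The formula for $K$ printed there gives $1-K_0$, which does not match that recursion, and we regard it as a misprint.

**Corollary 1.** *The original conditions* (A)–(F), *including* (B) *and* (D.b), *force $\rho=1$ and $\theta_1=\theta_2=\cdots$. If, in addition, $M\ge1/4$, $K_0>0$, and $\mathbb EV_0(\hat\theta_0)<\infty$, then*
$$\limsup_{n\to\infty}\mathbb E\|\hat\theta_n-\theta_n\|_2\le\max\{1,\beta\}\,(L_0/K_0)^{1/2}.$$

Thus it is the weakening of (B) and the removal of (D.b) that admit $\rho<1$ and a moving minimum. The conflict between strong convexity and a global Hölder exponent below one is known [14, Section 3.1]. Objectives that mix several exponents are studied in [15].

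Both statements are proved in the Appendix.

## 5. EXAMPLES

### 5.1. Checking the Conditions for a Moving Minimum

Let $\theta_n$ be deterministic and satisfy (D.a). Let $w\in\mathbb R^d$ be centered with a finite $p$th moment, and let
$$F_n(x,w)=\tfrac12\|x-\theta_n\|_2^2+\tfrac1p\|x-\theta_n\|_p^p+\langle w,x-\theta_n\rangle .$$
Then (A), (B′), and (D.c) hold with $\mu=p$, $M=3$, and $C=\mathbb E\|w\|_p^p$. Condition (D.d) also holds, since the absolute difference in it is at most a constant times
$$(1+\|w_{2n}\|_p+\|w_{2n-1}\|_p)(1+\|x-\theta_{2n-2}\|_p).$$
For $\rho<1$ the gradient is not Lipschitz, and $w$ may have infinite variance.

### 5.2. The Original Bound Can Fail for Large $\beta$

Take $d=1$ and $v_n=0$. Let $F_n(x,w)=x^2$ for $x\le0$ and $F_n(x,w)=4x^2$ for $x\ge0$. Conditions (A)–(F) hold with $\rho=1$, $\mu=4$, $M=8$, and all other constants zero.

Start at $\hat\theta_0=-\beta/3$. Both measurements equal $16\beta^2/9$, so the error stays equal to $\beta/3$. Choose $\varepsilon=\alpha$ and $\beta=1/\alpha$. Then $K_0=3\alpha-1024\alpha^2$ and $L_0=513+3200\alpha^2$. For small $\alpha$, the squared error $1/(9\alpha^2)$ exceeds both $L_0/K_0$ and $L_0/(1-K_0)$.

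### 5.3. The Original Step Condition Can Fail for Small $M$

Take $d=1$, $v_n=0$, and independent fair signs $w_n$. With $\lambda=1/2000$ and $T=600$, let
$$F_n(x,w)=\lambda\bigl(x^2/2+wg(x)\bigr),\qquad g(x)=T\bigl(\sqrt{T^2+x^2}-T\bigr).$$
We have $0\le g''\le1$ and $T(|x|-T)\le g(x)\le T|x|$. Conditions (A)–(F) hold with $\rho=1$, $\mu=M=2\lambda$, $D=2\lambda^2T^2=0.18$, and all other constants zero. For $\alpha=20$, $\beta=1$, and $\varepsilon=0.01$ we get $K_0\in(0,1)$.

Put $x=\hat\theta_{2n-2}$. With probability $1/2$ we have $w_{2n-1}=-w_{2n}$, and then
$$\hat\theta_{2n}=0.99x\pm\bigl(g(x+1)+g(x-1)\bigr)/200$$
with a fair sign. By convexity of $g$,
$$\mathbb E|\hat\theta_{2n}|\ge\mathbb Eg(x)/200\ge3(\mathbb E|x|-T).$$
Starting from $\hat\theta_0=3T$, the mean error at least doubles at every update.

## 6. CONCLUSIONS

Under the conditions of Theorem 1, stabilization of the two-measurement search algorithm reduces to the usual estimate for one stochastic gradient step and the triangle inequality in $L^p$. The argument covers moving minima and disturbances of infinite variance, and it bounds the transient as well as the limiting error.

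## APPENDIX

**Proof of Theorem 1.** Put $U_n=S+(1-K/p)^n\|\hat\theta_0-\theta_0\|_{L^p}$. Since $\hat\theta_{2n+1}=\hat\theta_{2n}$, it suffices to show by induction that
$$\|\hat\theta_{2n}-\theta_j\|_{L^p}\le U_n,\qquad j=2n,\ 2n+1,\ 2n+2.\tag{A.1}$$
For $n=0$ this follows from (D.a), because $K\le1$ gives $S\ge2A$. Assume (A.1) for $n-1$. Write $x=\hat\theta_{2n-2}$, $U=U_{n-1}$, $\Delta=\Delta_n$, and $P=\Delta\Delta^{\mathrm T}$. The index $k$ takes the values $2n-1$ and $2n$.

*Step 1: The iteration as an average of two steps.* Set
$$\xi=F_{2n}(x,w_{2n})-F_{2n-1}(x,w_{2n-1})+v_{2n}-v_{2n-1},\qquad h_k=P\nabla F_k(x,w_k)+\frac{\xi}{2\beta}\Delta .$$
The mean value theorem gives points $z_k$ between $x$ and $x_k$ such that
$$\hat\theta_{2n}=\frac12\sum_k(x-\alpha h_k)-\alpha r,\qquad r=\frac12\sum_kP\bigl(\nabla F_k(z_k,w_k)-\nabla F_k(x,w_k)\bigr).\tag{A.2}$$
Every vector $u$ satisfies $\|Pu\|_p\le d^{1/p-1}\|u\|_1\le\|u\|_p$. Hence (B′) yields
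$$\|P(\nabla F_k(z,w)-\nabla F_k(x,w))\|_p\le M\|\omega(z-x)\|_p .$$
Taking $z=z_k$ gives $\|r\|_p\le b$. Taking $z=\theta_k$ and using $\omega(t)\le|t|+1-\rho$, (D.c), (D.d), and (E) gives
$$\|h_k\|_{L^p}\le C^{1/p}+M\bigl(U+(1-\rho)d^{1/p}\bigr)+s\bigl(D^{1/p}U+E^{1/p}+\sigma_v\bigr)=aU+c .$$

*Step 2: Each step approaches its own minimum point.* The function $\operatorname{sgn}(t)|t|^\rho$ is $\rho$-Hölder with constant $2^{1-\rho}$: use subadditivity of $t^\rho$ for arguments of equal sign and concavity for opposite signs. Integrating in each coordinate, we get
$$V_k(x-\alpha h_k)\le V_k(x)-\alpha\langle\nabla V_k(x),h_k\rangle+2^{1-\rho}\alpha^p\|h_k\|_p^p .$$
The inner product is integrable, since $\nabla V_k(x)\in L^{p/\rho}$ and $h_k\in L^p$. Average it first over $\Delta$, using (F), $\mathbb E\Delta=0$, and $\mathbb EP=I/d$. Then condition on $\mathcal F_{k-1}$, which determines $x$ and $\theta_k$. By (A),
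$$\mathbb E\langle\nabla V_k(x),h_k\rangle=\frac1d\,\mathbb E\langle\nabla V_k(x),\nabla f_k(x)\rangle\ge\frac\mu d\,\mathbb EV_k(x).$$
Now use $\alpha\mu\le d$, $(aU+c)^p\le2^\rho(a^pU^p+c^p)$, and $R\le U$:
$$\mathbb EV_k(x-\alpha h_k)\le(1-K)U^p+KR^p\le U^p\bigl(1-K(1-R/U)\bigr).$$
Since $(1-t)^{1/p}\le1-t/p$ on $[0,1]$,
$$\|x-\alpha h_k-\theta_k\|_{L^p}\le U-\frac Kp(U-R).\tag{A.3}$$

*Step 3: The triangle inequality.* For $j$ in (A.1) we have $|j-k|\le3$. By (A.2), (A.3), and (D.a),
$$\|\hat\theta_{2n}-\theta_j\|_{L^p}\le U-\frac Kp(U-R)+3A+\alpha b=U-\frac Kp(U-S)=U_n .$$
This proves (2). The last assertion follows from $\mathbb E\|X\|_p\le\|X\|_{L^p}$. □

**Proof of Corollary 1.** Apply (A) and (B) at $x=\theta_n+te_1$, where $e_1$ is the first coordinate vector. Since $\nabla f_n(\theta_n)=0$, we get $\mu t^{1+\rho}\le pMt^{2\rho}$ for all $t>0$. Hence $\rho=1$ and $\mu\le2M$. For $n\ge2$, condition (D.b) at $x=\theta_{n-1}$ gives $\nabla f_n(\theta_{n-1})=0$, so $\theta_n=\theta_{n-1}$ by (A).

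From $K_0>0$ we get $\alpha\mu<\mu^2/(16M^2d)\le d$. From $2a^2\le4M^2+D/\beta^2$ and $16M^2\ge1$ we get
$$K\ge K_0+12\alpha^2M^2 .$$
Thus Theorem 1 applies. It also applies from instant 2 onward with zero drift, that is, with $S=R+2\alpha M\beta/K$. For this $S$,
$$L=KS^2\le4\alpha^2c^2+\frac{8\alpha^2M^2\beta^2}{K}\le4\alpha^2\left(2C+\frac{E+\sigma_v^2}{\beta^2}\right)+\beta^2\le\max\{1,\beta^2\}L_0 .$$
Dividing by $K\ge K_0$ completes the proof. □
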